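# Audit for Robustness: Optimal Fault-Tolerant Asynchronous ML without Worker Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

Dahan and Levy measure faults in asynchronous training by the fraction $\lambda$ of Byzantine *updates*, yet their method relies on identified workers that keep returning. We ask what this measure guarantees on its own. In our setting workers are anonymous and may appear only once, and the adversary may spend its $\lambda T$ updates in bursts of any length. For $\lambda$ bounded away from $1/2$ and delays $\log^2T\lesssim\tau\lesssim T$, we show that the minimax excess loss of smooth stochastic convex optimization is

$$\Theta\left(\frac{LD^2\tau^2}{T^2}+\frac{\sigma D}{\sqrt T}+\sigma D\sqrt\lambda\right).$$

The lower bound uses independent random faults, so adversarial timing costs only a constant factor. The upper bound comes from a black-box reduction that re-examines past query points at random. The reduction also gives the minimax rate for nonsmooth convex losses and a guarantee for non-convex ones. On nonsmooth losses, deterministic servers cannot converge even with noiseless gradients.

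## 1 Introduction

Byzantine-robust training usually rests on two resources. The first is a set of messages known to have an honest majority, to which a robust aggregator can be applied. The second is the history of each worker, which exposes small but persistent biases (Alistarh et al., 2018; Karimireddy et al., 2021).

Dahan and Levy (2024) observed that in an asynchronous system it is more natural to count Byzantine updates than Byzantine workers. Their algorithm still uses both resources: it stores a momentum for every worker and weights it by that worker's number of updates. For $m$ workers and $T$ updates, its excess loss is

$$O\left(\frac{G^*D+LD^2\mu_{\max}}{T}+\tilde\sigma D\sqrt{\frac{1+\lambda m}{T}}\right),\tag{1}$$

where $\tilde\sigma\ge\sigma$ and $\mu_{\max}$ is the average age of the stalest stored momentum.

The fraction of Byzantine updates also makes sense when there is no stable population. In an open system, a worker may compute one gradient and leave, and an attacker may use a new name for every message. Then $\mu_{\max}=\Theta(T)$, so (1) never falls below $LD^2$, even if every reply is immediate. This raises the question:

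*Does a bound on the fraction of Byzantine updates suffice for learning when the server does not know who sends them?*

The obstacle is timing. The adversary can own any batch of fewer than $\lambda T$ consecutive replies. Clipping limits the damage from such a batch, but its usual analysis leaves an error proportional to $\lambda$ times the size of the gradients. We show that the only lasting error is the one hidden by the gradient noise.

**Contributions.**

- We keep a history for each *query point* in place of each worker. A point is re-examined at a rate inversely proportional to its age. In a constant fraction of the rounds, this yields accurate gradient estimates at all past points at once (Section 3).
- We give a black-box reduction that extracts a long run of any first-order method, with average gradient bias $O(\sigma\sqrt{\lambda+1/T})$ (Theorem 4.1). The server never needs to know which rounds were reliable.
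- **Achieving the minimax rate.** We prove matching upper and lower bounds for smooth and nonsmooth convex losses (Theorems 4.2 and 5.1). For $\tau<\log^2T$, a polylogarithmic gap remains, in the optimization terms only.
- We show that without randomization, the nonsmooth excess loss stays at $\Omega(\lambda GD)$ for every $T$ (Theorem 5.2).

**Related Work.** Buffered asynchronous SGD (Yang and Li, 2023) and soft throttling (Otsuka et al., 2026) use worker identities, as do the random checks of Gorbunov et al. (2022). Dorfman et al. (2024) let the Byzantine set change, but keep an honest majority in every round. Malinovsky et al. (2024) tolerate Byzantine-majority rounds that arise from random client sampling. In the oracle literature, Scheinberg and Xie (2025) bound the probability of corruption at each iteration and use function values, while Gösgens and Van Parys (2025) bound the total size of the errors. We assume neither bound.

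The $\sqrt\lambda$ floor for methods that ignore identities, and the centered clipping we use, are due to Karimireddy et al. (2021). Our handling of delays and the fault-free lower bounds follow Woodworth et al. (2018). Returning to an earlier node of a computation tree is a classical idea in interactive coding (Schulman, 1996). Our lazy updates resemble those in robust streaming (Ben-Eliezer et al., 2020). The new ingredients are the audit schedule and a branching rule that tolerates noisy audits.

## 2 Setting

We minimize a convex function $f(\mathbf x)=\mathbb E_{\mathbf z\sim\mathcal D}[f(\mathbf x;\mathbf z)]$ over a compact convex set $\mathcal K\subseteq\mathbb R^d$. An output $\hat{\mathbf x}$ is judged by its excess loss $\mathbb E[f(\hat{\mathbf x})-f(\mathbf x^*)]$, where $\mathbf x^*$ is a minimizer.

**Asynchronous Byzantine Framework.** Each step $t\in[T]$ has three stages.

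1. A worker arrives. The adversary, who has seen all earlier queries, samples and coin flips, decides whether it is Byzantine. Let $\mathcal B$ be the set of Byzantine steps.
2. The server hands the worker a query $\mathbf q_t\in\mathcal K$, chosen using the replies received so far and fresh randomness.
3. An honest worker replies $\mathbf g_t=\nabla f(\mathbf q_t;\mathbf z_t)$ for a fresh sample $\mathbf z_t$. A Byzantine reply may depend on everything that happens before it is delivered.

Workers keep no state and carry no identity.

**Remark 2.1 (Order of Play).** A worker's type is settled before the server draws its query. This holds for every arrival schedule fixed in advance, which is how Dahan and Levy (2024) treat the schedule under their Sample-Arrival Independence assumption. Theorem 5.2 shows that this order matters.

**Notation.** We write $\beta_{s:r}=\sum_{u=s}^r\beta_u$, and $\Pi_{\mathcal K}$ for Euclidean projection onto $\mathcal K$. Projection onto the ball of radius $\Lambda$ about the origin is $\mathrm{clip}_\Lambda$. For honest $t$, let $\boldsymbol\varepsilon_t=\mathbf g_t-\nabla f(\mathbf q_t)$. We set

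$$\gamma=\frac{1-2\lambda}{16},\qquad H=1+\ln T,\qquad \bar\tau=\tau+H^2,\qquad \rho=\sqrt{\lambda+1/T},\qquad G^*=\|\nabla f(\mathbf x^*)\|.$$

The symbol $O_\gamma$ hides a factor polynomial in $1/\gamma$.

**Assumptions.** The server knows $T$ and the following parameters.

- **Bounded Diameter:** $\mathcal K$ has diameter at most $D$.
- **Bounded Variance:** honest replies at $\mathbf x$ have mean $\nabla f(\mathbf x)$, a fixed subgradient, and variance at most $\sigma^2$, where $\sigma>0$.
- **Regularity:** for all $\mathbf x,\mathbf y\in\mathcal K$,
$$f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2+M\|\mathbf y-\mathbf x\|.\tag{2}$$
 Smooth losses have $M=0$, and $G$-Lipschitz losses have $L=0$ and $M=2G$.
- **Bounded Delay:** an honest reply to $\mathbf q_t$ is available by step $t+\tau$, where $\tau\ge1$. A missing reply is recorded as $\mathbf 0$.
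- **Bounded Byzantine Updates:** $|\mathcal B|\le\lambda T$, where $0\le\lambda<1/2$.

Dahan and Levy require $|\mathcal B\cap[t]|\le\lambda t$ for every $t$. We call this the *prefix budget*. Our upper bounds do not need it, and our minimax lower bound holds even with it.

## 3 Weighted Audits

This section builds gradient estimates for past query points. The proofs are in Appendix A.

### 3.1 Rounds and Audits

Fix an integer $b$ with

$$\tau+12H^2/\gamma\le b\le\gamma^2T/4,\tag{3}$$

and set $n=\lceil b/\gamma\rceil$ and $R=\lfloor T/(n+2b)\rfloor$. Since $n+2b\le2b/\gamma$,

$$R\ge\gamma T/(4b)\ge1/\gamma.\tag{4}$$

The server works in $R$ rounds. Round $r$ begins with the choice of a point $\mathbf x_r$ and has three parts.

- **Audits ($n$ steps).** Each step independently selects an index $s\le r$ with probability $1/((r-s+1)H)$ and queries $\mathbf x_s$. The reply receives weight $(r-s+1)H$. With the remaining probability, the step is unused.
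- **Batch ($b$ steps).** Each step queries $\mathbf x_r$. Let $F_r$ be the set of these steps.
- **Waiting ($b$ steps).** These steps are unused, and allow all outstanding replies to arrive.

In an unused step, the server sends any query and discards the reply.

For $s\le r$, let $\hat{\mathbf g}_s^r$ be the weighted geometric median of the replies to audits of $s$ in rounds $s,\dots,r$. That is, it minimizes the weighted sum of distances to those replies. If there are none, it is $\mathbf 0$. The weights give every round the same expected total weight.

Let $\beta_r$ be the fraction of the $n$ audit steps of round $r$ that are Byzantine, and set

$$\theta=\tfrac12-4\gamma,\qquad \delta=\sigma\gamma^{-3/2},\qquad k_0=\lceil\gamma R\rceil.$$

An estimate of $\nabla f(\mathbf x_s)$ is *accurate* if its error is at most $\delta$.

**Lemma 3.1.** *There is an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-T^{-2}$ on which, for all $s\le r\le R$, the estimate $\hat{\mathbf g}_s^r$ is accurate whenever $\beta_{s:r}\le(\theta+\gamma)(r-s+1)$.*

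### 3.2 Good Rounds

**Definition 3.1.** Round $r$ is *good* if $\beta_{s:r}\le\theta(r-s+1)$ for every $s\le r$, and *bad* otherwise. Let $r_1<r_2<\cdots$ be the good rounds, and let $R_{\rm bad}$ be the number of bad rounds.

On $\mathcal E$, every estimate computed in a good round is accurate.

**Lemma 3.2.** *For every admissible set $\mathcal B$:*

1. *$R_{\rm bad}\le5\lambda R$, and there are at least $2k_0$ good rounds.*
2. *Every $s\le r_{2k_0}$ satisfies $\beta_{s:R}\le\theta(R-s+1)$. Hence on $\mathcal E$ its final estimate $\hat{\mathbf g}_s^R$ is accurate.*

### 3.3 Lazy References

Even accurate estimates fluctuate, and the adversary can steer these fluctuations. We therefore keep a *reference* for each point and change it only when necessary. Set $\mathbf c_r^r=\hat{\mathbf g}_r^r$, and for $s<r$ set

$$\mathbf c_s^r=\begin{cases}\mathbf c_s^{r-1}&\text{if }\|\mathbf c_s^{r-1}-\hat{\mathbf g}_s^r\|\le2\delta,\\ \hat{\mathbf g}_s^r&\text{otherwise.}\end{cases}\tag{5}$$

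Whenever $\hat{\mathbf g}_s^r$ is accurate, $\|\mathbf c_s^r-\nabla f(\mathbf x_s)\|\le3\delta$.

**Lemma 3.3.** *Let $1\le N\le2k_0$. Set $\kappa_i=r_i$ for $i\le N$, and $\kappa_{N+1}=R$. On $\mathcal E$,*

$$\sum_{i=1}^N\sum_{s\le\kappa_i}\|\mathbf c_s^{\kappa_{i+1}}-\mathbf c_s^{\kappa_i}\|\le\frac{12\,\delta R_{\rm bad}}{\gamma}.$$

The sum can have order $R^2$ terms, but its value is only linear in the number of bad rounds.

## 4 Asynchronous Robust Training

A *base method* consists of an initial state $u_1$, a map $\mathrm{Query}$ from states to points, and an update $\mathrm{Step}(u,\mathbf a)$ that consumes a gradient estimate $\mathbf a$.

### 4.1 Audit-and-Branch

The server grows a tree of states, adding one node per round. Node $1$ is the root. Every other node $v$ stores its parent $p(v)<v$ and the reference $\bar{\mathbf c}_v$ used to create it. Set $\Delta=12\delta/\gamma^2$ and $\Lambda=6\delta/\rho$. The *score* of a node after round $r$ is

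$$S_r(1)=0,\qquad S_r(v)=S_r(p(v))+1-\frac{\|\bar{\mathbf c}_v-\mathbf c^r_{p(v)}\|}{\Delta}.\tag{6}$$

Each step along a branch earns one unit, and pays for its disagreement with the current references.

> **Algorithm 1: Audit-and-Branch**
>
> **Input:** a base method, and $b$ satisfying (3).
>
> **For** $r=1,\dots,R$:
> 1. Set $\mathbf x_r=\mathrm{Query}(u_r)$ and run round $r$.
> 2. Compute $\hat{\mathbf g}_s^r$ and $\mathbf c_s^r$ for all $s\le r$.
> 3. Choose $p\in\arg\max_{v\le r}S_r(v)$, and let $\mathbf c=\mathbf c_p^r$.
> 4. Create node $r+1$ with $p(r+1)=p$, $\bar{\mathbf c}_{r+1}=\mathbf c$, and
> $$u_{r+1}=\mathrm{Step}\Big(u_p,\ \mathbf c+\frac1b\sum_{t\in F_p}\mathrm{clip}_\Lambda(\mathbf g_t-\mathbf c)\Big).$$
>
> **Output:** the smallest node $\hat v$ with $S_R(\hat v)\ge k_0$, or $\hat v=1$ if there is none.

Let $\mathcal F_v$ be the history through round $v$, and let $\boldsymbol\xi_v=\frac1b\sum_{t\in F_v\setminus\mathcal B}\boldsymbol\varepsilon_t$. The state $u_v$ is $\mathcal F_{v-1}$-measurable. Since types are settled before samples are drawn,

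$$\mathbb E[\boldsymbol\xi_v\mid\mathcal F_{v-1}]=\mathbf 0,\qquad\mathbb E[\|\boldsymbol\xi_v\|^2\mid\mathcal F_{v-1}]\le\sigma^2/b.\tag{7}$$

**Theorem 4.1 (Black-Box Simulation).** *Let $P=\{v_1<\dots<v_k\}$ be the set of proper ancestors of $\hat v$, so that $u_{\hat v}$ results from $k$ steps of the base method. Write the input to step $i$ as $\nabla f(\mathbf x_{v_i})+\boldsymbol\xi_{v_i}+\boldsymbol\zeta_i$. On $\mathcal E$,*

$$k\ge k_0\qquad\text{and}\qquad|P\,\triangle\,[k_0]|\le20\lambda R,$$

*where $\triangle$ denotes symmetric difference. Moreover,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i=1}^k\|\boldsymbol\zeta_i\|\Big]\le124\,\gamma^{-7/2}\sigma\rho R.$$

*These statements do not require convexity, condition (2), or a bounded domain.*

*Proof Sketch.* The full proof is in Appendix B.1.

1. Each good round raises the best score by one. By Lemma 3.3, changes in the references cost at most $\gamma R_{\rm bad}$ in total.
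2. Some early node therefore has final score at least $k_0$. Because we output the earliest such node, Lemma 3.2 applies to all its ancestors.
3. A high final score then shows that the clipping centers along the branch were close to the true gradients on average.

The adversary may influence which branch is selected after seeing the noise. The bound on $|P\triangle[k_0]|$ limits the resulting bias.

**Remark 4.1 (Overhead).** The server stores $O(Td)$ numbers and computes $O(R^2)$ weighted geometric medians. Each worker computes a single stochastic gradient.

### 4.2 Convergence Guarantees

For convex losses, we use the accelerated method of Lan (2012). A state is a triple $(j,\mathbf y,\mathbf w)$, starting from $j=1$ and $\mathbf y=\mathbf w\in\mathcal K$. The query $\mathbf x$ and the next state $(j+1,\mathbf y',\mathbf w')$ are

$$\mathbf x=\frac{(j-1)\mathbf y+2\mathbf w}{j+1},\qquad \mathbf w'=\Pi_{\mathcal K}(\mathbf w-\eta j\mathbf a),\qquad \mathbf y'=\frac{(j-1)\mathbf y+2\mathbf w'}{j+1}.\tag{8}$$

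**Theorem 4.2 (Convex Guarantees).** *Let $T\ge52\bar\tau/\gamma^3$. Run Algorithm 1 on (8) with*

$$b=\lceil\tau+12H^2/\gamma\rceil,\qquad\eta=\min\Big\{\frac1{4L},\ \frac{D}{R^{3/2}\sqrt{M^2+\sigma^2/b}}\Big\}.$$

*Then the $\mathbf y$-component $\hat{\mathbf x}$ of $u_{\hat v}$ satisfies*

$$\mathbb E[f(\hat{\mathbf x})-f(\mathbf x^*)]\le O_\gamma\left(\frac{LD^2\bar\tau^2}{T^2}+MD\sqrt{\frac{\bar\tau}{T}}+\sigma D\sqrt{\lambda+\frac1T}\right)+\frac{G^*D}{T^2}.$$

**Remark 4.2.** The bound is independent of the dimension and of the number of workers. Its limit as $T\to\infty$ involves none of $L$, $M$ and $G^*$. With exact honest gradients, $\sigma$ may be chosen arbitrarily small, and the excess loss tends to zero for every $\lambda<1/2$.

**Remark 4.3.** Suppose each of $m$ workers appears once and averages its gradient over $\ell$ samples. Then $T=m$, and the statistical term becomes $\sigma D\sqrt{(1+\lambda m)/(m\ell)}$. This matches the statistical term of (1) for the same number of workers and samples, although no worker returns.

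The same reduction handles non-convex losses.

**Theorem 4.3 (Non-Convex Guarantees).** *Let $\mathcal K=\mathbb R^d$, and let $f$ be $L$-smooth and possibly non-convex, with $f(\mathbf x_1)-\inf f\le\Phi$. Suppose that $b=\lceil\tau+12H^2/\gamma+\sigma\sqrt{T/(L\Phi)}\rceil$ satisfies (3). Run Algorithm 1 on normalized SGD, $\mathbf x'=\mathbf x-\eta\mathbf a/\|\mathbf a\|$, with $\eta=\sqrt{\Phi/(LR)}$ and no move if $\mathbf a=\mathbf 0$. Let $\hat{\mathbf x}=\mathbf x_v$ for a uniformly random $v\in P$, or $\hat{\mathbf x}=\mathbf x_1$ if $P$ is empty. Then*

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|\le O_\gamma\left(\sqrt{\frac{L\Phi\bar\tau}{T}}+\Big(\frac{L\Phi\sigma^2}{T}\Big)^{1/4}+\sigma\sqrt\lambda\right).$$

## 5 Lower Bounds

Consider the convex instances of Section 2, in any dimension, that have $G^*\le LD+M+\sigma$. On this class, the last term of Theorem 4.2 is absorbed by the others. The proofs for this section are in Appendix C.

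**Theorem 5.1 (Minimax Rate).** *Let $\tau\le T$. Even under the prefix budget, every randomized server has worst-case excess loss*

$$\Omega\left(\frac{LD^2\tau^2}{T^2}+MD\sqrt{\frac\tau T}+\sigma D\sqrt{\lambda+\frac1T}\right)$$

*on this class. For $H^2\le\tau\le\gamma^3T/104$, this is therefore the minimax rate, up to a factor polynomial in $1/(1-2\lambda)$.*

Algorithm 1 works because the adversary cannot aim at the audits of a particular point. If it can, the guarantee is unattainable.

**Theorem 5.2 (Unpredictable Queries Are Necessary).** *Let $\lambda>0$ and $\tau=1$, and let honest replies be exact. Suppose that the server is deterministic, or that the adversary chooses each type after seeing the query. Then for every $T$, some $G$-Lipschitz convex loss forces excess loss at least $\lambda GD/14$. Under the prefix budget, the bound is $\lambda GD/(14(1+\ln T))$.*

For the same losses in the model of Section 2, Theorem 4.2 with $\sigma=G/\sqrt T$ gives $O_\gamma(GD\log T/\sqrt T)$. So even under the prefix budget, a deterministic server needs exponentially many steps in $1/\epsilon$ to reach excess loss $\epsilon$, while a randomized one needs $\tilde O(1/\epsilon^2)$.

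## Conclusions and Future Work

A bound on the fraction of Byzantine updates suffices for learning without identities and without an honest majority in each batch. In the range covered by Theorem 5.1, the faults add only $\Theta(\sigma D\sqrt\lambda)$ to the fault-free minimax rate. We have not determined whether the logarithms are needed when $\tau<\log^2T$, nor optimized the dependence on $1-2\lambda$. Adapting to unknown $\sigma$ and $\lambda$ is a further direction.

## A Weighted Audit Analysis

### A.1 Proof of Lemma 3.1

We use Freedman's inequality (1975). If martingale differences $Y_t$ satisfy $|Y_t|\le K$, and their conditional variances sum to at most $V$, then

$$\Pr\Big(\sum_tY_t\ge a\Big)\le\exp\Big(-\frac{a^2}{2V+2Ka/3}\Big).$$

Fix $s\le r$ and let $w=r-s+1$. For each of the $nw$ audit steps $t$ in rounds $s,\dots,r$, let $X_t$ be its weight if it selects $s$, and $0$ otherwise. Let $I_t$ indicate that $t$ is Byzantine or that $\|\boldsymbol\varepsilon_t\|>\sigma/\sqrt\gamma$. Set

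$$Z_t=X_t\big(I_t-\tfrac12+\gamma\big).$$

Write $\mathbb E_t$ for expectation given the past and the type of step $t$. The index is selected after the type is settled, so $\mathbb E_tX_t=1$ and $\mathbb E_tX_t^2\le wH$. By Chebyshev's inequality,

$$\mathbb E_tZ_t\le\mathbf 1\{t\in\mathcal B\}-\tfrac12+2\gamma.$$

Apply Freedman's inequality to $Y_t=Z_t-\mathbb E_tZ_t$, with $K=2wH$, $V=nw^2H$ and $a=\gamma nw$. Since $n\ge12H^2/\gamma^2$,

$$\Pr\Big(\sum_tY_t\ge\gamma nw\Big)\le\exp\Big(-\frac{\gamma^2n}{3H}\Big)\le T^{-4}.$$

Let $\mathcal E$ be the event that $\sum_tY_t<\gamma nw$ for all pairs $(s,r)$. There are at most $T^2$ pairs, so $\Pr(\mathcal E)\ge1-T^{-2}$.

Suppose that $\mathcal E$ holds and that $\beta_{s:r}\le(\theta+\gamma)w=(\frac12-3\gamma)w$. Then $\sum_t\mathbb E_tZ_t\le-\gamma nw$, and so $\sum_tZ_t<0$. Hence the total weight is positive, and a fraction $\omega>\frac12+\gamma$ of it lies on replies within $\sigma/\sqrt\gamma$ of $\nabla f(\mathbf x_s)$.

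We finish with the standard argument for geometric medians (see Minsker, 2015). Let $e=\|\hat{\mathbf g}_s^r-\nabla f(\mathbf x_s)\|$. Comparing the median objective at these two points, the triangle inequality gives

$$0\ge\omega\big(e-2\sigma/\sqrt\gamma\big)-(1-\omega)e\ge2\gamma e-2\sigma/\sqrt\gamma.$$

Thus $e\le\delta$. ∎

### A.2 Proof of Lemma 3.2

We have $T\le(R+1)(n+2b)$ and $\lambda=\frac12-8\gamma$. By (4),

$$\beta_{1:R}\le\frac{\lambda T}{n}\le\lambda(1+\gamma)(1+2\gamma)R\le\lambda(1+4\gamma)R\le\min\Big\{\theta-2\gamma,\ \frac{5\lambda}4\Big\}R.\tag{9}$$

Next we use the discrete form of Riesz's rising sun argument (1932). Fix $r$, take the last bad round in $[r]$, and choose an interval ending there on which the mean of $\beta$ exceeds $\theta$. Repeat to the left of this interval. The resulting intervals are disjoint and cover all bad rounds in $[r]$. Therefore

$$\theta\cdot\#\{\text{bad rounds in }[r]\}\le\beta_{1:r}.\tag{10}$$

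**First part.** Since $\frac14\le\theta\le\frac12$, (9) and (10) give $R_{\rm bad}\le5\lambda R$ and $R-R_{\rm bad}\ge2\gamma R/\theta\ge4\gamma R$. Since $\gamma R\ge1$, we have $2k_0\le4\gamma R$.

**Second part.** If $s\le r_{2k_0}$, then $[s-1]$ contains at most $4\gamma R$ good rounds. By (10),

$$\beta_{1:s-1}\ge\theta(s-1-4\gamma R)\ge\theta(s-1)-2\gamma R.$$

Subtracting this from $\beta_{1:R}\le(\theta-2\gamma)R$ gives $\beta_{s:R}\le\theta(R-s+1)$. ∎

### A.3 Proof of Lemma 3.3

Work on $\mathcal E$. A *gap* is a maximal run of bad rounds. It *disturbs* $s$ if it contains a round $u\ge s$ in which $\hat{\mathbf g}_s^u$ is inaccurate. Let $d_s$ be the number of gaps that disturb $s$.

**Counting disturbances.** Consider a gap $\{r+1,\dots,r+\ell\}$, where $r$ is good or $r=0$. Suppose it disturbs some $s\le r$ at round $u$, and let $w=r-s+1$. Lemma 3.1 and the goodness of $r$ give

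$$(\theta+\gamma)(w+u-r)<\beta_{s:u}\le\theta w+(u-r).$$

Hence $w<(1-\gamma)\ell/\gamma$. Adding the $\ell$ indices inside the gap, it disturbs at most $\ell/\gamma$ indices. Summing over gaps yields $\sum_sd_s\le R_{\rm bad}/\gamma$.

**Counting changes.** Fix $s$. Set $\kappa_0=0$, and split $[R]$ into the intervals $J_i=(\kappa_i,\kappa_{i+1}]$ for $0\le i\le N$. Call $J_i$ *dirty* if it contains an inaccurate estimate for $s$, and *clean* otherwise. Inaccurate estimates occur only in gaps, and each gap lies within one $J_i$. So at most $d_s$ intervals are dirty.

Suppose that $s\le\kappa_i$, that $J_i$ is clean, and that $\mathbf c_s^{\kappa_{i+1}}\ne\mathbf c_s^{\kappa_i}$. By (5), an accurate estimate never replaces an accurate reference. Thus $\mathbf c_s^{\kappa_i}$ is inaccurate and $\mathbf c_s^{\kappa_{i+1}}$ is accurate.

An inaccurate reference can be installed only in a dirty interval. So a dirty interval precedes the first such clean interval, and one lies between any two of them. There are therefore at most $d_s$ such clean intervals, and $s$ contributes at most $2d_s$ nonzero terms to the sum.

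**Size of a change.** For $s\le\kappa_i$, both $\hat{\mathbf g}_s^{\kappa_i}$ and $\hat{\mathbf g}_s^{\kappa_{i+1}}$ are accurate. When $i=N$, this uses Lemma 3.2(2). Both references are then within $3\delta$ of $\nabla f(\mathbf x_s)$, so each term is at most $6\delta$. The sum is at most $12\delta\sum_sd_s\le12\delta R_{\rm bad}/\gamma$. ∎

## B Asynchronous Robust Training Analysis

### B.1 Proof of Theorem 4.1

**The selected branch.** Work on $\mathcal E$. Take $N=k_0+\lceil\gamma R_{\rm bad}\rceil\le2k_0$, and let $\kappa_i$ be as in Lemma 3.3. By construction,

$$S_r(r+1)=1+\max_{v\le r}S_r(v)\ge1.$$

In particular, for $i<N$,

$$S_{r_{i+1}}(r_{i+1}+1)\ge1+S_{r_{i+1}}(r_i+1).$$

The score of node $r_i+1$ involves only references with index $s\le r_i$, each at most once. So for $i\le N$,

$$S_{\kappa_{i+1}}(r_i+1)\ge S_{\kappa_i}(r_i+1)-\frac1\Delta\sum_{s\le\kappa_i}\|\mathbf c_s^{\kappa_{i+1}}-\mathbf c_s^{\kappa_i}\|.$$

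Chaining these inequalities and applying Lemma 3.3 gives

$$S_R(r_N+1)\ge N-\frac{12\delta R_{\rm bad}}{\gamma\Delta}=N-\gamma R_{\rm bad}\ge k_0.$$

Hence $S_R(\hat v)\ge k_0$ and $\hat v\le r_N+1$, so $P\subseteq[r_N]$. Also,

$$r_N\le N+R_{\rm bad}\le k_0+2R_{\rm bad}\le k_0+10\lambda R.$$

A score never exceeds the depth of its node, so $k_0\le k\le k_0+10\lambda R$. Since $|P|\ge k_0$,

$$|[k_0]\setminus P|\le|P\setminus[k_0]|\le10\lambda R.$$

This proves the first two claims.

**The bias.** Set $v_{k+1}=\hat v$ and $e_i=\|\bar{\mathbf c}_{v_{i+1}}-\mathbf c^R_{v_i}\|$. By (6),

$$\sum_{i=1}^ke_i=\Delta\big(k-S_R(\hat v)\big)\le10\lambda R\Delta.$$

Fix $i$, and write $v=v_i$ and $\mathbf c=\bar{\mathbf c}_{v_{i+1}}$. Since $v\le r_{2k_0}$ and $\rho\le1$, Lemma 3.2(2) gives

$$\|\mathbf c-\nabla f(\mathbf x_v)\|\le e_i+3\delta\le e_i+\Lambda/2.$$

The vector $\boldsymbol\zeta_i$ is an average of $b$ terms, one for each $t\in F_v$.

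- A Byzantine step contributes $\mathbf c+\mathrm{clip}_\Lambda(\mathbf g_t-\mathbf c)-\nabla f(\mathbf x_v)$, whose norm is at most $e_i+2\Lambda$.
- An honest step contributes $\mathbf c+\mathrm{clip}_\Lambda(\mathbf g_t-\mathbf c)-\mathbf g_t$, whose norm is
$$(\|\mathbf g_t-\mathbf c\|-\Lambda)_+\le e_i+(\|\boldsymbol\varepsilon_t\|-\Lambda/2)_+\le e_i+\frac{\|\boldsymbol\varepsilon_t\|^2}{2\Lambda}.$$

The batches along a branch are disjoint. Therefore, on $\mathcal E$,

$$\sum_i\|\boldsymbol\zeta_i\|\le10\lambda R\Delta+\frac{2\Lambda\lambda T}{b}+\frac1{2b\Lambda}\sum_{v\le R}\ \sum_{t\in F_v\setminus\mathcal B}\|\boldsymbol\varepsilon_t\|^2.$$

The right side is nonnegative and does not involve $P$. Using $T/b\le4R/\gamma$ and $\lambda\le\rho^2\le\rho$, its expectation is at most

$$R\rho\Big(\frac{120\delta}{\gamma^2}+\frac{48\delta}\gamma+\frac{\sigma^2}{12\delta}\Big)\le124\,\gamma^{-7/2}\sigma\rho R.\qquad∎$$

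### B.2 Proof of Theorem 4.2

Here $b\le13\bar\tau/\gamma\le\gamma^2T/4$, so (3) holds. Let $A_j=j(j+1)/2$ and $f^*=f(\mathbf x^*)$.

**One step.** We follow Lan (2012), keeping track of the bias. Consider a step of (8) with input $\mathbf a=\nabla f(\mathbf x)+\boldsymbol\xi+\boldsymbol\zeta$, and let $\nu=\|\mathbf w'-\mathbf w\|$. We have $\|\mathbf y'-\mathbf x\|=2\nu/(j+1)$ and $A_j\mathbf y'=A_{j-1}\mathbf y+j\mathbf w'$. Condition (2) and convexity give

$$A_j(f(\mathbf y')-f^*)\le A_{j-1}(f(\mathbf y)-f^*)+j\langle\nabla f(\mathbf x),\mathbf w'-\mathbf x^*\rangle+L\nu^2+jM\nu.$$

Optimality of the projection gives

$$j\langle\mathbf a,\mathbf w'-\mathbf x^*\rangle\le\frac{\|\mathbf w-\mathbf x^*\|^2-\|\mathbf w'-\mathbf x^*\|^2-\nu^2}{2\eta}.$$

The errors satisfy

$$\langle\boldsymbol\xi+\boldsymbol\zeta,\mathbf x^*-\mathbf w'\rangle\le\langle\boldsymbol\xi,\mathbf x^*-\mathbf w\rangle+\|\boldsymbol\xi\|\nu+D\|\boldsymbol\zeta\|.$$

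Since $L\le1/(4\eta)$, the terms containing $\nu$ add up to at most

$$j(M+\|\boldsymbol\xi\|)\nu-\frac{\nu^2}{4\eta}\le2\eta j^2(M^2+\|\boldsymbol\xi\|^2).$$

**Summing along the branch.** For a node $v\le R$ with state $(j_v,\mathbf y_v,\mathbf w_v)$, set $m_v=j_v\langle\boldsymbol\xi_v,\mathbf x^*-\mathbf w_v\rangle$. Since $j_v\le R$, telescoping gives

$$A_k(f(\hat{\mathbf x})-f^*)\le\frac{D^2}{2\eta}+2\eta R^2\sum_{v\le R}(M^2+\|\boldsymbol\xi_v\|^2)+RD\sum_i\|\boldsymbol\zeta_i\|+\sum_{v\in P}m_v.\tag{11}$$

The set $P$ depends on the noise, so the last sum need not have mean zero. On $\mathcal E$, Theorem 4.1 and the Cauchy–Schwarz inequality give

$$\sum_{v\in P}m_v\le\Big|\sum_{v\le k_0}m_v\Big|+\Big(20\lambda R\sum_{v\le R}m_v^2\Big)^{1/2}.$$

By (7), the $m_v$ are martingale differences with $\mathbb Em_v^2\le R^2D^2\sigma^2/b$. Since $k_0$ is deterministic, the right side has expectation at most

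$$\frac{RD\sigma}{\sqrt b}\Big(\sqrt R+R\sqrt{20\lambda}\Big).$$

On $\mathcal E$ we have $A_k\ge\gamma^2R^2/2$. Substituting the bias bound of Theorem 4.1 and the value of $\eta$ into (11) yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}(f(\hat{\mathbf x})-f^*)\big]\le O_\gamma\Big(\frac{LD^2}{R^2}+\frac{MD}{\sqrt R}+\frac{\sigma D}{\sqrt{Rb}}+\sigma D\rho\Big).$$

By (4), $Rb\ge\gamma T/4$ and $R\ge\gamma^2T/(52\bar\tau)$, which gives the stated rate.

Finally, (2) bounds the excess loss of every point of $\mathcal K$ by $G^*D+LD^2/2+MD$. The complement of $\mathcal E$ contributes at most $T^{-2}$ times this amount. ∎

### B.3 Proof of Theorem 4.3

For $\mathbf a\ne\mathbf 0$ we have $\langle\nabla f(\mathbf x),\mathbf a/\|\mathbf a\|\rangle\ge\|\nabla f(\mathbf x)\|-2\|\mathbf a-\nabla f(\mathbf x)\|$. As in Cutkosky and Mehta (2020), smoothness then gives

$$f(\mathbf x')\le f(\mathbf x)-\eta\|\nabla f(\mathbf x)\|+2\eta\|\mathbf a-\nabla f(\mathbf x)\|+L\eta^2/2.$$

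This also holds when $\mathbf a=\mathbf 0$. Summing along the branch, on $\mathcal E$,

$$\frac1k\sum_{v\in P}\|\nabla f(\mathbf x_v)\|\le\frac{\Phi}{\eta\gamma R}+\frac{L\eta}2+\frac2{\gamma R}\Big(\sum_{v\le R}\|\boldsymbol\xi_v\|+\sum_i\|\boldsymbol\zeta_i\|\Big).$$

By (7) and Theorem 4.1, the event $\mathcal E$ contributes $O_\gamma(\sqrt{L\Phi/R}+\sigma/\sqrt b+\sigma\rho)$ to $\mathbb E\|\nabla f(\hat{\mathbf x})\|$.

Every node has gradient norm at most $\sqrt{2L\Phi}+L\eta R\le3\sqrt{L\Phi R}$. So the complement of $\mathcal E$ contributes at most $3\sqrt{L\Phi/R}$. The result follows from (4), the inequality $\sigma/\sqrt T\le\sigma/\sqrt b$, and the choice of $b$. ∎

## C Lower Bound Analysis

### C.1 Proof of Theorem 5.1

It suffices to obtain each term on a separate instance.

**Optimization terms.** We use the following result of Woodworth et al. (2018, the first term of Theorem 1, whose instance has exact gradients). Suppose the dependency graph of a randomized algorithm's $T$ queries has depth $k$. For any $G>0$ and $L'\in(0,\infty]$, in sufficiently high dimension, some convex, $G$-Lipschitz, $L'$-smooth function on a ball of diameter $D$ forces excess loss

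$$\Omega\big(\min\{GD/\sqrt k,\ L'D^2/k^2\}\big).$$

With no faults and every delay equal to $\tau$, the depth is at most $\lceil T/\tau\rceil$. The choice $(G,L')=(LD,L)$ gives the first term, and $(G,L')=(M/2,\infty)$ gives the second.

**Statistical terms.** We use a rare-event construction, as do Karimireddy et al. (2021). Let $\mathcal K=[-D/2,D/2]$ and $f_\pm(x;z)=\pm\sigma zx/\sqrt p$, where $z\sim\mathrm{Bernoulli}(p)$. The variance is at most $\sigma^2$, and $G^*\le\sigma$. At every $x$, the two excess losses sum to $\sigma D\sqrt p$.

The replies below do not depend on the queries. Suppose that under each sign, the law of the reply sequence is within total variation $1/4$ of a common law. Then the two laws are within $1/2$ of each other, and one of the two expected excess losses is at least $\sigma D\sqrt p/4$.

First take $p=1/(4T)$ and no faults. All replies are zero with probability at least $3/4$, which gives the bound $\sigma D/(8\sqrt T)$.

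Next, for $\lambda>0$, take $p=\lambda/4$. Make each step Byzantine independently with probability $q=p/(1+p)$, with reply $\mp\sigma/\sqrt p$. Since $(1-q)p=q$, the replies have the same law under both signs.

The adversary stops if it is about to violate the prefix budget. Running averages of i.i.d. variables form a reverse martingale, so by Doob's maximal inequality it stops with probability at most $q/\lambda\le1/4$. This gives the bound $\sigma D\sqrt\lambda/8$.

The minimax statement follows from Theorem 4.2, since $\bar\tau\le2\tau$ in the stated range. ∎

### C.2 Proof of Theorem 5.2

The adversary can compute a deterministic server's next query in advance. So it suffices to treat an adversary that sees the query.

Let $h=1$ for the total budget and $h=H$ for the prefix budget. Set $d=\lceil2h/\lambda\rceil+2\le3.5h/\lambda$, and let $\mathcal K\subset\mathbb R^d$ be the ball of radius $D/2$ about the origin. With $\mathbf e_j$ the standard basis, define

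$$\mathbf a_j=\mathbf e_j-\tfrac1d\mathbf 1,\qquad f_i(\mathbf x)=G\max_{j\ne i}\langle\mathbf a_j,\mathbf x\rangle.$$

Honest workers return $G\mathbf a_j$ for the least maximizing index $j\ne i$. We have $\|\mathbf a_j\|\le1$, so $f_i$ is $G$-Lipschitz. Also $\langle\mathbf a_j,\mathbf a_i\rangle=-1/d$ for $j\ne i$, so

$$\min_{\mathcal K}f_i\le f_i(D\mathbf a_i/2)=-\frac{GD}{2d}.$$

Let $j(\mathbf x)$ be the least maximizer of $\langle\mathbf a_j,\mathbf x\rangle$ over all $j\in[d]$. Since $\sum_j\mathbf a_j=\mathbf 0$, we have $f_i(\mathbf x)\ge0$ whenever $i\ne j(\mathbf x)$.

Fix the server's coins. Consider the *reference run* in which every query $\mathbf q_t$ is answered by $G\mathbf a_{j(\mathbf q_t)}$, and let $\hat{\mathbf x}$ be its output. These answers are honest for $f_i$ except at the steps in $\mathcal B_i=\{t:j(\mathbf q_t)=i\}$.

The sets $\mathcal B_i$ are disjoint, so at most $1/\lambda$ of them violate the total budget. A set that violates the prefix budget satisfies $\sum_{t\in\mathcal B_i}1/t>\lambda$, so at most $H/\lambda$ of them do. Hence at least $d-h/\lambda-1\ge d/2$ indices $i$ have both an admissible $\mathcal B_i$ and $i\ne j(\hat{\mathbf x})$.

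On $f_i$, let the adversary answer $G\mathbf a_i$ whenever $j(\mathbf q_t)=i$ and its budget permits. For each of the indices above, the actual run equals the reference run, and the excess loss is at least $GD/(2d)$. Averaging over $i$ and over the coins, some fixed $i$ has expected excess loss at least

$$\frac{GD}{4d}\ge\frac{\lambda GD}{14h}.\qquad∎$$
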